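# Completing a Square Bounds the Alignment of Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The alignment between a neural tangent kernel (NTK) and the training labels can guide the choice of graph in a graph neural network (GNN). Khalafi, Sihag and Ribeiro used it to motivate cross-covariance graphs. Their main theorem bounds the alignment of a two-layer tanh GNN from below by a multiple of the alignment of a linear GNN. Their argument expands the kernel in Hermite polynomials and controls the infinite tail through properties that are checked numerically. We prove the theorem with one integration by parts, one completed square and the Cauchy–Schwarz inequality. The hypotheses are unchanged, and the bound is at least as strong as the original once its Gaussian integrals are normalized. The same inequality covers training of the first layer. After a rescaling, it also gives a positive bound at every positive level of linear alignment.

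## 1 Introduction

Wide neural networks can often be studied through a kernel that stays fixed during training (Jacot et al., 2018). For a GNN, this kernel depends on the graph (Du et al., 2019), so it offers a way to compare graphs before any training takes place.

**Neural Tangent Kernel.** The NTK $\Theta$ is the Gram matrix of the gradients of a predictor's outputs with respect to its parameters. For a label vector $\mathbf y$, the *alignment* is $\mathcal A=\mathbf y^{\sf T}\Theta\mathbf y$. Under gradient flow started from zero output, it is the initial rate of decrease of half the squared error. See Arora et al. (2019) and Wang et al. (2022) for related results on convergence and generalization.

**GNNs and NTKs.** Khalafi, Sihag and Ribeiro (2023), hereafter KSR, express the alignment $\mathcal A_{\sf lin}$ of a linear GNN through the cross-covariance of inputs and outputs. Their main result, Theorem 3, carries this over to a tanh network. If the graph shift operator (GSO) has bounded norm and the normalized linear alignment is at least $\xi$, then

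$$\mathcal A\ \ge\ \Big(c-\frac d\xi\Big)\mathcal A_{\sf lin}. \tag{1}$$

Their proof rests on three lemmas. These expand the kernel in Hermite polynomials, bound the leading term, and bound the remaining series entry by entry. The last lemma needs sign and monotonicity properties of infinitely many Hermite coefficients, which KSR support numerically.

We avoid computing the kernel. The alignment is the mean of a convex quadratic form in the hidden features, so it is at least the mean of the tangent to that form at a multiple of the *linear* features. The non-linearity occurs only once in the tangent, and integration by parts evaluates its mean exactly.

**Contributions.**

- We give a short, self-contained proof of (1) with $c=m$ and $d=m(1-m)$, where $m$ is a mean slope of tanh (Theorem 1). The whole proof is in Appendices C.1 and C.2.
- We show that this bound implies the one with KSR's normalized constants, for every $\xi$ (Section 4). The proof also bypasses a lemma of KSR that fails as stated.
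- We obtain the first-layer version by the same argument (Corollary 1), and a positive constant for all $\xi>0$ (Corollary 2).

## 2 Alignment of a Two-Layer GNN

We work in the setting of KSR. The data are pairs $(\mathbf x_i,\mathbf y_i)\in\mathbb R^n\times\mathbb R^n$ for $i=1,\dots,M$. As in their proofs, the inputs satisfy $\|\mathbf x_i\|_2\le1$. The GSO is a symmetric matrix $S\in\mathbb R^{n\times n}$. Let $\tilde{\mathbf x},\tilde{\mathbf y}\in\mathbb R^{nM}$ be the stacked inputs and outputs, and let $\tilde S$ be block diagonal with $M$ copies of $S$.

**Two-Layer GNN Architecture.** With $F$ hidden features and $K$ filter taps, the network computes

$$\frac1{\sqrt F}\sum_{f=1}^F H_f(S)\,\sigma\big(G_f(S)\mathbf x\big),\qquad G_f(S)=\sum_{k=0}^{K-1}g_{f,k}S^k,\quad H_f(S)=\sum_{k=0}^{K-1}h_{f,k}S^k .$$

Here $\sigma=\tanh$ acts entrywise, and the taps are initialized as independent standard Gaussians. Define

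$$Z\triangleq\big[\tilde{\mathbf x}\,\big|\,\tilde S\tilde{\mathbf x}\,\big|\cdots\big|\,\tilde S^{K-1}\tilde{\mathbf x}\big],\qquad B_{\sf lin}\triangleq ZZ^{\sf T},\qquad Q\triangleq\sum_{k=0}^{K-1}\tilde S^k\tilde{\mathbf y}\tilde{\mathbf y}^{\sf T}\tilde S^k .$$

The matrix $Q$ is positive semidefinite. Throughout, $\mathbf g\sim\mathcal N(0,I_K)$ and $\gamma\sim\mathcal N(0,1)$.

The derivative of the stacked output with respect to $h_{f,k}$ is $F^{-1/2}\tilde S^k\sigma(Z\mathbf g_f)$. As $F\to\infty$, the NTK of the second layer therefore tends to $\sum_k\tilde S^k\,\mathbb E[\sigma(Z\mathbf g)\sigma(Z\mathbf g)^{\sf T}]\,\tilde S^k$. Its quadratic form at $\tilde{\mathbf y}$ is the quantity that KSR bound.

**Definition 1 (Alignment).** The alignments of the tanh GNN and of the linear GNN are

$$\mathcal A\triangleq\mathbb E\big[\sigma(Z\mathbf g)^{\sf T}Q\,\sigma(Z\mathbf g)\big],\qquad \mathcal A_{\sf lin}\triangleq\mathbb E\big[(Z\mathbf g)^{\sf T}Q\,Z\mathbf g\big]=\operatorname{tr}(QB_{\sf lin}).$$

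## 3 Linear Alignment Controls Non-Linear Alignment

### 3.1 Alignment for Linear Models

We first recall why $\mathcal A_{\sf lin}$ points to the cross-covariance. This part is due to KSR and is not needed for the proof of (1). Put

$$C_{XY}\triangleq\frac12\sum_{i=1}^M(\mathbf x_i\mathbf y_i^{\sf T}+\mathbf y_i\mathbf x_i^{\sf T}),\qquad P(S)\triangleq\sum_{k=0}^{K-1}S^k .$$

A single graph filter has NTK $ZZ^{\sf T}$ and alignment $\mathcal A_{\sf filt}=\|Z^{\sf T}\tilde{\mathbf y}\|_2^2$.

**Proposition 1 (after KSR).** *We have*

$$\mathcal A_{\sf filt}\ge K^{-1}\big(\operatorname{tr}(P(S)C_{XY})\big)^2,\qquad \mathcal A_{\sf lin}\ge K^{-2}\big(\operatorname{tr}(P(S)^2C_{XY})\big)^2 .$$

*Let $C_{XY}\neq0$, $r>0$ and $j\in\{1,2\}$. Any symmetric $S^*$ with $P(S^*)^j=rC_{XY}/\|C_{XY}\|_F$ maximizes the $j$-th lower bound subject to $\|P(S)^j\|_F\le r$.*

KSR print $K^{-1}$ in the second bound as well, which does not affect the maximizer. For $j=2$, such an $S^*$ can exist only if $C_{XY}$ is positive semidefinite.

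### 3.2 Alignment for the tanh GNN

The passage to the non-linear network rests on one inequality, which involves no graph structure.

**Lemma 1.** *Let $W\in\mathbb R^{N\times K}$, $\mathbf u=W\mathbf g$ and $B=WW^{\sf T}$. Let $Q\in\mathbb R^{N\times N}$ be symmetric and positive semidefinite. Suppose that the mean slopes $D_a\triangleq\mathbb E\,\sigma'(u_a)$ satisfy $0\le\ell\le D_a\le L$ for all $a$. Then*

$$\mathbb E\big[\sigma(\mathbf u)^{\sf T}Q\,\sigma(\mathbf u)\big]\ \ge\ \ell L\operatorname{tr}(QB)-\ell(L-\ell)\,\|Q\|_F\|B\|_F .$$

A bound $\nu>0$ on the norm of the GSO keeps the mean slopes away from zero. Define

$$R\triangleq\Big(\sum_{k=0}^{K-1}\nu^{2k}\Big)^{1/2}\ge1,\qquad m\triangleq\mathbb E\,\operatorname{sech}^2(R\gamma)\in(0,1).$$

Both numbers depend only on $\nu$ and $K$.

**Theorem 1 (Theorem 3 of KSR, with explicit constants).** *Suppose that $\|S\|_{\sf op}\le\nu$ and $\mathcal A_{\sf lin}\ge\xi\|Q\|_F\|B_{\sf lin}\|_F$, where $0<\xi\le1$. Then*

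$$\mathcal A\ \ge\ \Big(m-\frac{m(1-m)}{\xi}\Big)\mathcal A_{\sf lin}. \tag{2}$$

KSR treat the first layer with a second Hermite expansion. Here the same square suffices.

**Corollary 1 (First layer).** *Under the hypotheses of Theorem 1, the bound (2) also holds for the alignment $\mathcal A^{(1)}$ of the infinite-width NTK of the first layer.*

The factor in (2) is positive exactly when $\xi>1-m$. Applying Lemma 1 to a rescaled $Z$ removes this threshold.

**Corollary 2 (Every $\xi>0$).** *Under the hypotheses of Theorem 1,*

$$\mathcal A\ \ge\ \frac14\Big(\frac{\xi}{2R^2}\Big)^{1+K/2}\mathcal A_{\sf lin}.$$

**Remark 1 (GSO in GNNs).** Fix $\nu$ and $\xi$. By Proposition 1 and Corollary 2, a fixed positive multiple of the cross-covariance objective $(\operatorname{tr}(P(S)^2C_{XY}))^2$ bounds $\mathcal A$ from below on the whole family of GSOs in Theorem 1. KSR draw this conclusion only for sufficiently large $\xi$.

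## 4 Comparison with the Original Bound

KSR state (1) for some positive $c$ and $d$. Since $\mathcal A\ge0$, any choice with $c\le d$ would satisfy that wording. We therefore compare with the values in their proof.

**Normalization.** KSR compute Hermite coefficients against $e^{-u^2/2}\,du$, without the factor $(2\pi)^{-1/2}$ that makes the polynomials orthonormal. In our notation, their printed constants are

$$c=\rho\Big(1+\frac\beta2\Big),\qquad d=\frac\beta2\Big(\frac{2.51}{\rho}\Big)^2,\qquad\text{where}\quad\rho=2\pi m^2,\quad\beta=\frac{\pi-2}2,$$

and $2.51$ stands for $\sqrt{2\pi}$. The missing factor must be restored. To see this, take $n=M=K=1$, $\mathbf x_1=\mathbf y_1=1$ and $\xi=1$. Then $m\ge\mathbb E e^{-\gamma^2}=3^{-1/2}$, so $\rho>2$ and $c-d>2$. However, $\mathcal A=\mathbb E\tanh^2\gamma<1=\mathcal A_{\sf lin}$.

**Constants.** After normalization, the sharpest factor multiplying $\mathcal A_{\sf lin}$ in KSR's proof is

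$$\kappa(\ell,L)\triangleq\ell^2\Big(1+\frac\beta2\Big)-\frac{\beta L^2}{2\xi},$$

evaluated at $\ell=\min_aD_a$ and $L=\max_aD_a$ for $W=Z$. They relax it to $c_0-d_0/\xi$, where $c_0=m^2(1+\beta/2)$ and $d_0=\beta/(2m^4)$.

Lemma 1 gives the factor $\ell L-\ell(L-\ell)/\xi$. Since $\ell(L-\ell)\le L^2/4\le\beta L^2/2$, for all $0\le\ell\le L$ and $0<\xi\le1$ we have

$$\ell L-\frac{\ell(L-\ell)}\xi=\ell^2-\ell(L-\ell)\Big(\frac1\xi-1\Big)\ \ge\ \ell^2-\frac{\beta L^2}2\Big(\frac1\xi-1\Big)\ \ge\ \kappa(\ell,L).$$

Thus Lemma 1 implies their data-dependent bound. Also $\kappa(m,1)\ge c_0-d_0/\xi$, so Theorem 1 implies their final bound.

**The leading Hermite term.** With $D=\operatorname{diag}(D_a)$, Lemma 4 of KSR asserts that $\operatorname{tr}(QDB_{\sf lin}D)\ge m^2\mathcal A_{\sf lin}$. This can fail. Take $K=M=1$, $n=2$ and $\mathbf x=(3/5,4/5)^{\sf T}$, so that $D_1>D_2$. For $\mathbf y=(D_2x_2,-D_1x_1)^{\sf T}$,

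$$\operatorname{tr}(QDB_{\sf lin}D)=(\mathbf y^{\sf T}D\mathbf x)^2=0,\qquad\mathcal A_{\sf lin}=x_1^2x_2^2(D_1-D_2)^2>0 .$$

The comparison above shows that their theorem, with normalized constants, holds nonetheless.

## 5 Reproducibility Statement

**Theoretical Proofs.** Appendix C proves Lemma 1, Theorem 1, Corollary 2 and Proposition 1. Appendix D proves Corollary 1. None of these proofs invokes a result of KSR or a numerical computation.

# Appendices

## A Additional Literature Review

**Alignment and the choice of GSO.** The ratio $\operatorname{tr}(QB_{\sf lin})/(\|Q\|_F\|B_{\sf lin}\|_F)$ is an alignment in the sense of Cristianini et al. (2001). The statement (1) is due to KSR. So is the idea of bringing in $\xi$ through an entrywise Cauchy–Schwarz inequality, which we keep. We know of no other proof of (1). Our comparisons and numbering refer to their 2023 arXiv text, and we have not checked the proofs in the conference version. Abbahaddou (2026) selects GSOs using a different, spectral notion of alignment.

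**Linearization under Gaussian inputs.** Identity (3) below is Bussgang's theorem (1952), a form of Stein's lemma (1981). A standard consequence is $\mathbb E[\sigma(\mathbf u)\sigma(\mathbf u)^{\sf T}]\succeq DBD$; see Demir and Björnson (2020, Section V). Oymak and Soltanolkotabi (2019, Appendix H) prove related bounds for the kernels of both layers of a shallow network with unit-norm inputs. In their setting all mean slopes are equal. In a GNN the slopes vary from node to node, and Section 4 shows that $DBD$ need not dominate any positive multiple of $B$. Lemma 1 handles this by comparing $\sigma(\mathbf u)$ with a single scalar multiple of $\mathbf u$.

## B Discussion

The argument uses little about tanh. Lemma 1 holds, with the same proof, for every continuously differentiable activation with bounded derivative. Theorem 1 needs in addition only that the mean slopes lie in $[m,1]$. Oddness plays no role.

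We do not claim that the constants are optimal, and the one in Corollary 2 deteriorates quickly with $K$. As in KSR, the cross-covariance optimizes a lower bound on the alignment, which need not make it a maximizer of the alignment itself.

## C Proofs

### C.1 Proof of Lemma 1

Since $\sigma$ and $\sigma'$ are bounded, integration by parts in $g_k$ gives $\mathbb E[\sigma(u_a)g_k]=D_aW_{ak}$. Multiplying by $W_{bk}$ and summing over $k$,

$$\mathbb E[\sigma(u_a)u_b]=D_aB_{ab}. \tag{3}$$

For any vectors $\mathbf v,\mathbf w$, expanding $(\mathbf v-\ell\mathbf w)^{\sf T}Q(\mathbf v-\ell\mathbf w)\ge0$ gives

$$\mathbf v^{\sf T}Q\mathbf v\ \ge\ 2\ell\,\mathbf v^{\sf T}Q\mathbf w-\ell^2\,\mathbf w^{\sf T}Q\mathbf w. \tag{4}$$

Set $\mathbf v=\sigma(\mathbf u)$ and $\mathbf w=\mathbf u$, and take expectations. By (3) and $\mathbb E[u_au_b]=B_{ab}$, the quantity $\mathbb E[\sigma(\mathbf u)^{\sf T}Q\,\sigma(\mathbf u)]$ is at least

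$$\begin{aligned}\sum_{a,b}(2\ell D_a-\ell^2)\,Q_{ab}B_{ab}&=\ell L\operatorname{tr}(QB)+\ell\sum_{a,b}(2D_a-\ell-L)\,Q_{ab}B_{ab}\\&\ge\ell L\operatorname{tr}(QB)-\ell(L-\ell)\,\|Q\|_F\|B\|_F .\end{aligned} \tag{5}$$

The last step uses $|2D_a-\ell-L|\le L-\ell$ and the Cauchy–Schwarz inequality $\sum_{a,b}|Q_{ab}B_{ab}|\le\|Q\|_F\|B\|_F$. ∎

### C.2 Proof of Theorem 1

Let $\mathbf u=Z\mathbf g$. If the index $a$ corresponds to node $j$ of sample $i$, then $u_a$ is a centered Gaussian with

$$\mathbb E u_a^2=\sum_{k=0}^{K-1}(S^k\mathbf x_i)_j^2\le\sum_{k=0}^{K-1}\nu^{2k}=R^2. \tag{6}$$

The function $\sigma'(s)=\operatorname{sech}^2 s$ is at most $1$ and decreases in $|s|$, so $m\le D_a\le1$. Lemma 1 with $W=Z$, $\ell=m$ and $L=1$ gives

$$\mathcal A\ \ge\ m\,\mathcal A_{\sf lin}-m(1-m)\|Q\|_F\|B_{\sf lin}\|_F\ \ge\ \Big(m-\frac{m(1-m)}\xi\Big)\mathcal A_{\sf lin}.\qquad∎$$

### C.3 Proof of Corollary 2

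Let $t=(\xi/(2R^2))^{1/2}<1$ and $\Psi(\mathbf w)=\sigma(Z\mathbf w)^{\sf T}Q\,\sigma(Z\mathbf w)\ge0$. The density of $\mathbf g$ is everywhere at least $t^K$ times the density of $t\mathbf g$. Hence

$$\mathcal A=\mathbb E\,\Psi(\mathbf g)\ge t^K\,\mathbb E\,\Psi(t\mathbf g).$$

Since $\sigma'(s)=1-\tanh^2s\ge1-s^2$, (6) shows that the mean slopes for $W=tZ$ are at least $1-t^2R^2=1-\xi/2$. Lemma 1 with $\ell=1-\xi/2\ge1/2$ and $L=1$ gives

$$\mathbb E\,\Psi(t\mathbf g)\ \ge\ t^2\ell\Big(\mathcal A_{\sf lin}-\frac\xi2\|Q\|_F\|B_{\sf lin}\|_F\Big)\ \ge\ \frac{t^2}4\mathcal A_{\sf lin}.$$

Therefore $\mathcal A\ge t^{K+2}\mathcal A_{\sf lin}/4$. ∎

### C.4 Proof of Proposition 1

This is the argument of KSR. By the symmetry of $S$, we have $\tilde{\mathbf y}^{\sf T}\tilde S^k\tilde{\mathbf x}=\operatorname{tr}(S^kC_{XY})$. Thus

$$\mathcal A_{\sf filt}=\sum_{k=0}^{K-1}\big(\operatorname{tr}(S^kC_{XY})\big)^2,\qquad\mathcal A_{\sf lin}=\sum_{k,k'=0}^{K-1}\big(\operatorname{tr}(S^{k+k'}C_{XY})\big)^2 .$$

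The Cauchy–Schwarz inequality for these sums of $K$ and $K^2$ terms gives the two lower bounds. Under the constraint, it also gives $|\operatorname{tr}(P(S)^jC_{XY})|\le r\|C_{XY}\|_F$. The matrix $S^*$ is feasible and attains this value. ∎

## D Training the First Layer

**Proof of Corollary 1.** Write $\mathbf z_k=\tilde S^k\tilde{\mathbf x}$ for the columns of $Z$, and $\odot$ for the entrywise product. The derivative of the stacked output with respect to $g_{f,k}$ is $F^{-1/2}H_f(\tilde S)\big(\sigma'(Z\mathbf g_f)\odot\mathbf z_k\big)$. The taps of the two layers are independent, and $\mathbb E[H_f(\tilde S)\tilde{\mathbf y}\tilde{\mathbf y}^{\sf T}H_f(\tilde S)]=Q$. At infinite width, therefore,

$$\mathcal A^{(1)}=\sum_{k=0}^{K-1}\mathbb E\big[\mathbf v_k^{\sf T}Q\,\mathbf v_k\big],\qquad\mathbf v_k\triangleq\sigma'(Z\mathbf g)\odot\mathbf z_k .$$

Apply (4) with $\mathbf v=\mathbf v_k$, $\mathbf w=\mathbf z_k$ and $\ell=m$. Taking expectations and summing over $k$ gives

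$$\mathcal A^{(1)}\ \ge\ \sum_{a,b}(2mD_a-m^2)\,Q_{ab}(B_{\sf lin})_{ab}.$$

This is the left side of (5) for $W=Z$. Appendix C.2 shows that $m\le D_a\le1$, so (5) and the hypothesis on $\xi$ give the bound (2) for $\mathcal A^{(1)}$. ∎
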